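\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Unbiased Nested Multilevel Monte Carlo with Moments of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{AMS Subject Classification:} 65C05, 62L12, 60G40

We study unbiased estimators $Z$, with finite expected cost, of $U_0=\E[\max\{U_1(Y),\pi(Y)\}]$, where $U_1(Y)=\E[X\mid Y]$. Under the usual linear margin condition, randomised multilevel Monte Carlo supplies such an estimator, but its moment bounds stop short of order three. We ask whether unbiasedness is responsible. For bounded inputs, and algorithms that see $Y$ only through $\pi(Y)$ and samples of $X$, we determine exactly what is attainable. If each inner sample size is fixed before those samples are seen, the third moment is infinite for some problem. If the sizes respond to the samples, all moments can be finite, and $\E[\exp\psi(|Z|)]<\infty$ can be guaranteed if and only if $\int_1^\infty\psi(t)t^{-2}\,dt<\infty$. For a margin exponent $\alpha<1$, the two critical orders are $2+\alpha$ and $2/(1-\alpha)$. We then treat Bermudan options with any fixed number of exercise dates on a multidimensional diffusion that must be discretised. Under the linear margin condition we obtain an unbiased estimator with finite expected cost and moments of all orders, without simulating L\'evy areas.
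\end{abstract}

\section{Introduction}

This paper measures the price, in moments, of removing the bias from a nested Monte Carlo estimate. The quantity of interest is
\begin{equation}\label{eq:problem}
U_0=\E[\max\{U_1(Y),\pi(Y)\}],\qquad U_1(Y)=\E[X\mid Y].
\end{equation}
It is the value of an option with one early exercise date, and it also appears in expected shortfall. The mass near the kink is limited by a margin condition: for some $\alpha\in(0,1]$ and $\rho\ge1$,
\begin{equation}\label{eq:margin}
\Pb\big(|U_1(Y)-\pi(Y)|\le x\big)\le\rho x^\alpha\quad\text{for all }x>0.
\end{equation}
The standard case is $\alpha=1$.

In that case, antithetic multilevel Monte Carlo (MLMC) reaches root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2})$ \cite{BHR,GG,GH}. Drawing the level at random \cite{BG,McL,RG} removes the bias. This is done for optimal stopping in \cite{ZWBG}, for repeated nesting in \cite{SW} and for discretised diffusions in \cite{GHS}. The moment order proved in \cite{ZWBG} for \eqref{eq:problem} is $2+\delta/10$ with $\delta<1/4$, and it moves closer to $2$ with each further exercise date.

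Haji-Ali and Spence \cite{HS} examine higher moments. Suppose that a correction $\Delta_\ell$ costs $2^\ell$, satisfies $\E|\Delta_\ell|^r=O(2^{-\beta_rr\ell/2})$, and is chosen with probability proportional to $2^{-\zeta\ell}$. To bound both the cost and the $r$th moment one needs
\[
1<\zeta<\frac{r}{r-1}\,\frac{\beta_r}{2}.
\]
For inputs with $q$ moments, their antithetic rate is $\beta_r=\frac{q}{q+1}\frac{r+1}{r}$. This leaves room for $\zeta$ only when $r<(3q+2)/(q+2)<3$, however light the tails of $X$ are. The antithetic Milstein scheme \cite{GS} with a put or call payoff has the same rate. The estimators of \cite{HS} retain higher moments by accepting a bias. The loss matters in practice: the Berry--Esseen bound uses a third moment, and the sample variance has finite variance only with a fourth. We ask whether unbiasedness forces this loss and, if it does not, how light the tails can be.

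Several ideas used below come from earlier work. Spending more effort near a threshold is the principle of adaptive nested simulation \cite{BDM,GH,HST}, where it serves to reduce cost or variance. The closest recent work is by Nguyen \cite{Ng}, who controls second moments with continuation probabilities that depend on a pilot sample, and separates the fixed-confidence costs of adaptive and preassigned sampling. Our hypergeometric averaging follows the Bernoulli factories of \cite{LKPR,NP}. The construction in \cite{NP} for Lipschitz functions has bounded output, but its tail bound $O(n^{-1/2})$ on the number of samples does not give finite expected cost. The sampling model of our lower bounds is studied in \cite{LV,Ng,WBHJT}, and the proof is a sequential information inequality in the tradition of \cite{Bar,Wol}. To our knowledge, the thresholds below have not been determined before.

The contributions are the following.
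\begin{enumerate}
\item Section~\ref{sec:exact} treats exact, bounded samples. For $\alpha<1$ it constructs an unbiased estimator of finite expected cost with all moments of order $r<2/(1-\alpha)$. For $\alpha=1$ it achieves $\E e^{\psi(|Z|)}<\infty$ whenever $\int_1^\infty\psi(t)t^{-2}dt<\infty$.
\item Section~\ref{sec:lower} shows that both statements are sharp, endpoints included. It also shows that with non-adaptive inner sample sizes the attainable orders are exactly $r<2+\alpha$. The barrier at order three is therefore real, but it comes from non-adaptivity.
\item Section~\ref{sec:sde} attains every order $r<2/(1-\alpha)$, and so every order when $\alpha=1$, for Bermudan options on a discretised diffusion. The range of $r$ does not shrink as exercise dates are added.
\end{enumerate}
We write $x^\pm=\max\{\pm x,0\}$ and $\|\cdot\|_p$ for the $L^p$ norm. Positive constants $c,C$ may change between lines and never depend on the level.

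\section{Exact Nested Sampling}\label{sec:exact}

\begin{assumption}\label{ass:exact}
The variable $Y$, and $X$ given $Y$, can be sampled at unit cost. Moreover $|X|\le1$, $|\pi|\le1$ and \eqref{eq:margin} holds.
\end{assumption}

Draw one $Y$. Convert each inner sample $X$ into a random sign that equals $1$ with probability $\frac12+\frac14(X-\pi(Y))$. Given $Y$, the signs are independent with mean $\theta=(U_1(Y)-\pi(Y))/2$, and
\[
U_0=\E\big[(X+\pi(Y))/2\big]+\E|\theta|.
\]
Let $S_n$ be the sum of the first $n$ signs. Throughout this section $n=2^\ell$.

\subsection{Averaged Antithetic Difference}

The law of $S_{n/2}$ given $S_n$ is a shifted and scaled hypergeometric law which does not involve $\theta$. We can therefore average the antithetic difference over all ways of halving the sample. Set $\Gamma_0=0$ and
\[
\Gamma_\ell(s)=\E\left[\frac{|S_{n/2}|}{n/2}-\frac{|S_n|}{n}\;\middle|\;S_n=s\right],\qquad\ell\ge1.
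\]
Since $|S_1|=1$ and $\E[|S_n|/n\mid\theta]\to|\theta|$,
\begin{equation}\label{eq:telescope}
|\theta|=1-\sum_{\ell\ge0}\E[\Gamma_\ell(S_{2^\ell})\mid\theta].
\end{equation}
Fix non-increasing weights $w_\ell\in(0,1]$. Define
\[
b_\ell(s)=w_\ell\,n^{-1/2}e^{-s^2/(4n)},\qquad
\bar b_0=1,\qquad
\bar b_\ell(s)=\E[b_{\ell-1}(S_{n/2})\mid S_n=s]\quad(\ell\ge1).
\]
Each of $\Gamma_\ell(s)$ and $\bar b_\ell(s)$ can be evaluated in $O(n)$ arithmetic operations.

\begin{lemma}\label{lem:envelope}
For all $\ell\ge0$ and all possible values $s$ of $S_n$, we have $0\le\Gamma_\ell(s)\le4b_\ell(s)/w_\ell$ and $\bar b_\ell(s)\ge1.1\,b_\ell(s)$.
\end{lemma}
\begin{proof}
For $\ell=0$, use $b_0(\pm1)\le e^{-1/4}$. For $\ell\ge1$, condition on $S_n=s$ and put $H=S_{n/2}-s/2$. Exchanging the two halves shows that $H$ is symmetric. Hoeffding's results for sampling without replacement \cite{Hoe} give $\E H^2\le n/2$ and $\Pb(H>t)\le e^{-t^2/n}$ for $t\ge0$. Hence
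\[
\Gamma_\ell(s)=\frac4n\,\E\big(H-|s|/2\big)^+\le\frac4n\int_{|s|/2}^\infty e^{-t^2/n}dt\le4n^{-1/2}e^{-s^2/(4n)}.
\]
By Jensen's inequality and $w_{\ell-1}\ge w_\ell$,
\[
\bar b_\ell(s)\ge w_\ell\sqrt{2/n}\,\exp\Big(-\frac{s^2/4+n/2}{2n}\Big)\ge\sqrt2\,e^{-1/4}\,b_\ell(s),
\]
and $\sqrt2\,e^{-1/4}>1.1$.
\end{proof}

\subsection{Adaptive Randomisation}

Start at level $0$ with one sign. At level $\ell$, with $S_n=s$, move to level $\ell+1$ by doubling the sample with probability $b_\ell(s)/\bar b_\ell(s)$, and otherwise stop. Let $L$ be the final level. With $X$ denoting the first inner sample, return
\begin{equation}\label{eq:Zexact}
Z=\frac{X+\pi(Y)}2+1-\frac{\Gamma_L(S_{2^L})}{\bar b_L(S_{2^L})-b_L(S_{2^L})}.
\end{equation}
The cost is $O(2^L)$.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{ass:exact},
\[
\E Z=U_0,\qquad|Z|\le42/w_L,\qquad\Pb(L>\ell)\le16\rho\,w_\ell\,2^{-(1+\alpha)\ell/2}.
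\]
\end{proposition}
\begin{proof}
We claim that
\[
\Pb(L\ge\ell\mid\theta,S_n)=\bar b_\ell(S_n),\qquad\Pb(L>\ell\mid\theta,S_n)=b_\ell(S_n).
\]
The first identity is trivial for $\ell=0$, and at every level it implies the second. The event $\{L\ge\ell\}$ depends only on the first $n/2$ signs and on the algorithm's own randomness. By induction, $\Pb(L\ge\ell\mid\theta,S_{n/2},S_n)=b_{\ell-1}(S_{n/2})$. Averaging over $S_{n/2}$ proves the claim.

It follows that $L<\infty$ almost surely and that $\Pb(L=\ell\mid\theta,S_n)=\bar b_\ell(S_n)-b_\ell(S_n)$. With \eqref{eq:telescope}, this gives $\E Z=U_0$. By Lemma~\ref{lem:envelope}, the last quotient in \eqref{eq:Zexact} lies in $[0,40/w_L]$.

Finally, $\Pb(|S_n|\le n|\theta|/2\mid\theta)\le e^{-n\theta^2/8}$ and $\Pb(|\theta|\le x)\le2\rho x^\alpha$. Therefore
\begin{equation}\label{eq:gauss}
\E e^{-S_n^2/(4n)}\le2\,\E e^{-n\theta^2/16}=2\int_0^\infty\Pb\big(|\theta|\le4\sqrt{u/n}\big)e^{-u}du\le16\rho\,n^{-\alpha/2},
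\end{equation}
which bounds $\Pb(L>\ell)=\E b_\ell(S_n)$.
\end{proof}

Call $\psi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is continuous and strictly increasing, with $\psi(0)=0$ and $\psi(t)/\log t\to\infty$. Put
\[
I(\psi)=\int_1^\infty\frac{\psi(t)}{t^2}\,dt.
\]
If $t_\ell=\psi^{-1}(c\ell)$ for some $c>0$, then $\sum_{\ell\ge1}1/t_\ell=\int_0^\infty\lfloor\psi(t)/c\rfloor t^{-2}dt$. Hence
\begin{equation}\label{eq:test}
\sum_{\ell\ge1}1/t_\ell<\infty\iff I(\psi)<\infty.
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:exact} hold. In each case below, the weights can be chosen so that the unbiased estimator \eqref{eq:Zexact} has finite expected cost and the stated property.
\begin{enumerate}
\item[(a)] If $\alpha<1$, then $\E|Z|^r<\infty$ for every $r<2/(1-\alpha)$.
\item[(b)] If $\alpha=1$ and $\psi$ is a gauge with $I(\psi)<\infty$, then $\E e^{\psi(|Z|)}<\infty$.
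\end{enumerate}
The weights depend only on $\alpha$ and $\psi$. The bounds depend in addition only on $\rho$ and $r$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:exact},
\[
\E2^L=1+\sum_{\ell\ge0}2^\ell\,\Pb(L>\ell)\le1+16\rho\sum_{\ell\ge0}w_\ell\,2^{(1-\alpha)\ell/2}.
\]
For (a), take $w_\ell=(\ell+1)^{-2}2^{-(1-\alpha)\ell/2}$. The expected cost is finite, and
\[
\E|Z|^r\le42^r\sum_\ell w_\ell^{-r}\,\Pb(L\ge\ell)\le C\sum_\ell(\ell+1)^{2r}2^{(r(1-\alpha)/2-1)\ell}<\infty.
\]
For (b), take $t_\ell=\psi^{-1}(\ell/2)$, $w_0=1$ and $w_\ell=\min\{1,42/t_\ell\}$. The expected cost is finite by \eqref{eq:test}. Since $|Z|\le\max\{42,t_L\}$,
\[
\E e^{\psi(|Z|)}\le e^{\psi(42)}+C\sum_\ell e^{\ell/2}2^{-\ell}<\infty.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:nonadaptive}
Lemma~\ref{lem:envelope} and \eqref{eq:gauss} give $\E\Gamma_\ell(S_n)^r\le C2^{-(r+\alpha)\ell/2}$ for $r\ge1$. Suppose that $L$ is instead drawn in advance, with probabilities $p_\ell\propto(\ell+1)^{-2}2^{-\ell}$, and that the denominator in the last term of \eqref{eq:Zexact} is replaced by $p_L$. The resulting estimator is unbiased, has finite expected cost, and has all moments of order $r<2+\alpha$.
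\end{remark}

\section{Lower Bounds}\label{sec:lower}

It suffices to consider $\pi=0$ and $X\in\{-1,1\}$. Then $U_0=\int x^+f(x)\,dx$, where $f$ is the density of $U_1(Y)$.

We use the following model. Hidden means $\theta_1,\theta_2,\dots$ are drawn independently from $f$, one for each outer sample. At each step, an algorithm uses its past observations and a random seed to choose an index $m$, and it receives a fresh sign with mean $\theta_m$. It may return to earlier indices. After a number $N$ of steps of its own choosing, it outputs $Z$. Let $k_m$ be the total number of signs drawn from index $m$. The algorithm is \emph{non-adaptive} if each $k_m$ is fixed before the first sign from index $m$ is seen. The usual randomised MLMC estimators of \eqref{eq:problem} are non-adaptive in this sense.

Let $f_*(x)=\frac\alpha2|x|^{\alpha-1}$ on $[-1,1]$. Let $\mathcal C_\alpha$ be the set of probability densities $f=\phi f_*$ with
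\[
\tfrac12<\operatorname{ess\,inf}\phi\le\operatorname{ess\,sup}\phi<2.
\]
Each of them satisfies Assumption~\ref{ass:exact} with $\rho=2$. Call an algorithm \emph{valid} if $\E_fN<\infty$ and $\E_fZ=\int x^+f(x)\,dx$ for every $f\in\mathcal C_\alpha$. No uniformity in $f$ is required.

The next lemma is proved in Appendix~\ref{app}. In it, $M_\ell$ is the score for a perturbation of $f$ within distance $2^{-\ell/2}$ of the kink. Such a perturbation is barely visible at indices with far fewer than $2^\ell$ signs.

\begin{lemma}\label{lem:info}
Suppose that an algorithm is valid and that, for some $r>2$, $\E_f|Z|^r<\infty$ for all $f\in\mathcal C_\alpha$. Then there are $f_0\in\mathcal C_\alpha$, random variables $M_\ell$ and numbers $Q_\ell\ge0$ such that, under $f_0$,
\[
\E[ZM_\ell]=\tfrac1{48}\,2^{-(1+\alpha)\ell/2},\qquad\E|M_\ell|+\E M_\ell^2\le CQ_\ell,\qquad\sum_{\ell\ge0}2^\ell Q_\ell<\infty.
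\]
If the algorithm is non-adaptive, then also $\sum_\ell2^{(1+\alpha/2)\ell}Q_\ell<\infty$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Consider any valid algorithm.
\begin{enumerate}
\item[(a)] If it is non-adaptive, then $\E_f|Z|^{2+\alpha}=\infty$ for some $f\in\mathcal C_\alpha$.
\item[(b)] If $\alpha<1$, then $\E_f|Z|^{2/(1-\alpha)}=\infty$ for some $f\in\mathcal C_\alpha$.
\item[(c)] If $\alpha=1$ and $\psi$ is a gauge with $I(\psi)=\infty$, then $\E_fe^{\psi(|Z|)}=\infty$ for some $f\in\mathcal C_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the expectation in question is finite for every $f$. Then Lemma~\ref{lem:info} applies, with $r=4$ in case (c). We work under $f_0$.

Let $r'=r/(r-1)\in(1,2)$. Since $|x|^{r'}\le|x|+x^2$, H\"older's inequality gives
\[
\tfrac1{48}\,2^{-(1+\alpha)\ell/2}\le\|Z\|_r\,(CQ_\ell)^{1/r'},\qquad\text{so}\qquad Q_\ell\ge c\,2^{-(1+\alpha)r'\ell/2}.
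\]
In case (a), $r'=(2+\alpha)/(1+\alpha)$ and so $2^{(1+\alpha/2)\ell}Q_\ell\ge c$. In case (b), $r'=2/(1+\alpha)$ and so $2^\ell Q_\ell\ge c$. Both conclusions contradict the lemma.

In case (c), put $t_\ell=\psi^{-1}(4\ell)$. Markov's inequality gives $\Pb(|Z|>t_\ell)\le Ce^{-4\ell}$. The norms $\|M_\ell\|_2$ are bounded, so
\[
\tfrac1{48}\,2^{-\ell}\le t_\ell\,\E|M_\ell|+\|Z\|_4\,\Pb(|Z|>t_\ell)^{1/4}\,\|M_\ell\|_2\le Ct_\ell Q_\ell+Ce^{-\ell}.
\]
Thus $1/t_\ell\le C2^\ell Q_\ell$ for all large $\ell$. By \eqref{eq:test}, $I(\psi)<\infty$, which is a contradiction.
\end{proof}

Parts (a), (b) and (c) match Remark~\ref{rem:nonadaptive}, Theorem~\ref{thm:exact}(a) and Theorem~\ref{thm:exact}(b), respectively. For example, under the linear margin condition a gauge $\psi(t)\sim t/(\log t)^\gamma$ is attainable exactly when $\gamma>1$. In particular, no valid algorithm has a bounded output, or even an exponential moment, throughout $\mathcal C_1$.

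\section{Approximate Simulation and Repeated Nesting}\label{sec:sde}

Let $Y_t\in\mathbb R^d$ solve
\[
dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t,\qquad Y_0=y_0,
\]
and allow exercise at the dates $1,\dots,D$ with payoffs $\pi_1,\dots,\pi_D$. Define $V_D=\pi_D$ and
\[
U_i(y)=\E[V_{i+1}(Y_{i+1})\mid Y_i=y]\quad(0\le i<D),\qquad V_i=\max\{U_i,\pi_i\}\quad(1\le i<D).
\]
Write $\theta_i=U_i-\pi_i$ for $1\le i<D$. The target is $U_0=U_0(y_0)$. Problem \eqref{eq:problem} corresponds to $D=2$, $Y=Y_1$ and $X=\pi_2(Y_2)$.

\begin{assumption}\label{ass:sde}
\leavevmode
\begin{enumerate}
\item[(i)] The coefficients $\mu,\sigma$ are $C^2$ with bounded first and second derivatives. The Milstein coefficients $\sum_e\sigma_{ec}\,\partial_e\sigma_{ab}$ have bounded first derivatives.
\item[(ii)] Each $\pi_i$ is the sum of a $C^2$ function with bounded first and second derivatives and of terms $\pm P^+$, where $P$ ranges over a finite set $\mathcal P_i$ of affine functions.
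\item[(iii)] Let $\xi$ be the minimum of $1$, the values $|\theta_i(Y_i)|$ for $1\le i<D$, and the values $|P(Y_i)|$ for $P\in\mathcal P_i$, $1\le i\le D$. For some $\alpha\in(0,1]$, $\Pb(\xi\le x)\le\rho x^\alpha$ for all $x>0$.
\end{enumerate}
\end{assumption}

No commutativity or ellipticity is assumed, and the margin condition concerns only the process started from $y_0$.

For the process started from $Y_i=y$, let $Y^\ell$ be the Milstein approximation with step $2^{-\ell}$ and with the L\'evy areas omitted. For $\ell\ge1$, let $\widetilde Y^\ell$ be its antithetic twin, which swaps the two Brownian increments inside each step of $Y^{\ell-1}$. For every $p<\infty$ and every date $j>i$,
\begin{align}
\|Y_j\|_p\le C(1+|y|),\qquad\|Y_j^\ell-Y_j\|_p+\|\widetilde Y_j^\ell-Y_j\|_p&\le C(1+|y|)\,2^{-\ell/2},\label{eq:strong}\\
\big\|\tfrac12(Y_j^\ell+\widetilde Y_j^\ell)-Y_j^{\ell-1}\big\|_p&\le C2^{-\ell}\qquad\text{if }(i,y)=(0,y_0).\label{eq:anti}
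\end{align}
These bounds are Lemmas 4.2 and 4.6 and Theorem 4.10 of \cite{GS}, where the initial value is fixed. To obtain the factor $1+|y|$, divide the state by $1+|y|$. The Gronwall argument for strong order $1/2$ uses only the Lipschitz constants of the coefficients and their values at $0$, and this rescaling does not increase them. The bound for the twin follows because $(\widetilde Y^\ell,Y^{\ell-1})$ has the same law as $(Y^\ell,Y^{\ell-1})$. The flow is Lipschitz in $L^1$, so backward induction shows that every $U_i$ and $\theta_i$ is Lipschitz.

\subsection{Corrections Localised on One Path}

To randomise adaptively, we must be able to predict when a correction will be large. We therefore build corrections that are large only when a \emph{single} path comes close to a kink. Each is a payoff under an approximate exercise rule plus estimates of the regret of that rule. This splitting is a form of the performance difference identity \cite{KL}. Approximate exercise rules are combined with MLMC in \cite{BLS}.

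The construction runs backwards from $i=D-1$ to $i=0$. Suppose that random estimates $\Theta_{j,\ell}(y)$ of $\theta_j(y)$ have been defined for $i<j<D$. Every occurrence of $\Theta$ below denotes a fresh run, with its own independent randomness. For a path $\mathbf y=(y_j)$ and a date $\tau\in\{i+1,\dots,D\}$, set
\begin{equation}\label{eq:Pi}
\Pi_\ell(\mathbf y,\tau)=\pi_\tau(y_\tau)+\sum_{i<j<\tau}\Theta_{j,\ell}(y_j)^-+\one_{\{\tau<D\}}\,\Theta_{\tau,\ell}(y_\tau)^+.
\end{equation}
Start the paths from $Y_i=y$. For each $i<j<D$, make a \emph{pilot} run $\Theta'_{j,\ell}$ of $\Theta_{j,\ell}(Y_j^\ell)$. Let $\tau_\ell$ be the first such $j$ with $\Theta'_{j,\ell}\le0$, or $D$ if there is none. Define
\begin{align*}
\Delta_{i,0}(y)&=\Pi_0(Y^0,\tau_0),\\
\Delta_{i,\ell}(y)&=\tfrac12\Pi_\ell(Y^\ell,\tau_\ell)+\tfrac12\Pi_\ell(\widetilde Y^\ell,\tau_\ell)-\Pi_{\ell-1}(Y^{\ell-1},\tau_\ell),\qquad\ell\ge1.
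\end{align*}
All three paths are stopped at the same date. For $i\ge1$, complete the step with the biased inner MLMC estimate of \cite{HS}, formed from independent copies of these corrections:
\begin{equation}\label{eq:Theta}
\Theta_{i,\ell}(y)=\sum_{k=0}^\ell2^{k-\ell}\sum_{n=1}^{2^{\ell-k}}\Delta_{i,k}^{(n)}(y)-\pi_i(y).
\end{equation}

For the analysis, regard the runs in \eqref{eq:Pi} as having been made at every date $i<j<D$. Let $\Err_\ell$ be the sum, over all dates $j>i$, of the following errors in $\Delta_{i,\ell}(y)$:
\begin{itemize}
\item $|y_j-Y_j|$ and $|P(y_j)-P(Y_j)|$, for each path $\mathbf y$ used and each $P\in\mathcal P_j$;
\item $|\Theta-\theta_j(Y_j)|$, for each run $\Theta$ at date $j$, the pilot included.
\end{itemize}
Finally, set
\[
v_{D,\ell}=\pi_D,\qquad v_{j,\ell}(y)=\pi_j(y)+\E\,\Theta_{j,\ell}(y)^+,\qquad u_{i,\ell}(y)=\E\big[v_{i+1,\ell}(Y^\ell_{i+1})\mid Y_i^\ell=y\big].
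\]

\begin{lemma}\label{lem:inner}
Let Assumption~\ref{ass:sde}(i)--(ii) hold. For $0\le i<D$ and $p<\infty$, with constants independent of $y$ and $\ell$:
\begin{enumerate}
\item[(a)] $\sum_{k\le\ell}\E\Delta_{i,k}(y)=u_{i,\ell}(y)$;
\item[(b)] $\|\Err_\ell\|_p$, $\|\Delta_{i,\ell}(y)\|_p$ and $|u_{i,\ell}(y)-U_i(y)|$ are at most $C(1+|y|)(\ell+1)^{D-i-1}2^{-\ell/2}$, and $\Delta_{i,\ell}(y)$ costs at most $C(\ell+1)^{D-i-1}2^\ell$;
\item[(c)] for $i\ge1$, $\|\Theta_{i,\ell}(y)-\theta_i(y)\|_p\le C(1+|y|)(\ell+1)^{D-i}2^{-\ell/2}$, and $\Theta_{i,\ell}(y)$ costs at most $C(\ell+1)^{D-i}2^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use backward induction on $i$ and may take $p\ge2$.

(a) Let $\mathcal F_j$ be generated by the Brownian increments on $[i,j]$ and the pilots up to date $j$. Then $\tau=\tau_\ell$ is a stopping time. Each path $\mathbf y$ used in $\Delta_{i,\ell}$ is, at integer times, a Markov chain for this filtration, with the transition law of its own level $k\in\{\ell-1,\ell\}$. By induction, $\E\Theta_{j,k}=u_{j,k}-\pi_j$ for $i<j<D$. Hence $\E\Theta_{j,k}^-=v_{j,k}-u_{j,k}$, and
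\begin{align*}
\E[\Pi_k(\mathbf y,\tau)\mid\mathcal F_D]&=v_{\tau,k}(y_\tau)+\sum_{i<j<\tau}(v_{j,k}-u_{j,k})(y_j)\\
&=u_{i,k}(y)+\sum_{i\le j<\tau}\big(v_{j+1,k}(y_{j+1})-u_{j,k}(y_j)\big).
\end{align*}
The last sum is a stopped martingale. Thus $\E\Pi_k(\mathbf y,\tau)=u_{i,k}(y)$, and the corrections telescope.

(b) The bound on $\Err_\ell$ follows from \eqref{eq:strong}, from (c) at later dates, and from the Lipschitz continuity of $\theta_j$. The cost bound follows from (c) at later dates.

A term $\Theta^-$ enters \eqref{eq:Pi} only where the pilot is positive, and a term $\Theta^+$ only where the pilot is non-positive. If such a term at date $j$ is non-zero, then $0$ lies between $\Theta$ and $\Theta'_{j,\ell}$. In that case
\begin{equation}\label{eq:regret}
|\Theta|\le\Err_\ell\qquad\text{and}\qquad|\theta_j(Y_j)|\le\Err_\ell.
\end{equation}
The payoffs are Lipschitz, so
\begin{equation}\label{eq:crude}
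|\Delta_{i,\ell}(y)|\le C\Err_\ell\quad(\ell\ge1),
\end{equation}
while $|\Delta_{i,0}(y)|\le C(1+\sum_j|Y_j|+\Err_0)$. For the bias, compare
\[
u_{i,\ell}(y)=\E\big[\pi_{i+1}(Y^\ell_{i+1})+(\Theta'_{i+1,\ell})^+\big]\quad\text{with}\quad U_i(y)=\E\big[\pi_{i+1}(Y_{i+1})+\theta_{i+1}(Y_{i+1})^+\big],
\]
omitting the second terms if $i+1=D$. They differ by at most $C\,\E\Err_\ell$.

(c) By the Marcinkiewicz--Zygmund inequality, the $k$th average in \eqref{eq:Theta} differs from its mean by at most $C2^{(k-\ell)/2}\|\Delta_{i,k}(y)\|_p$ in $L^p$. Sum over $k$ and apply (a) and (b). Summing the costs in the same way completes the induction.
\end{proof}

From now on $(i,y)=(0,y_0)$ and $\Delta_\ell=\Delta_{0,\ell}(y_0)$. All these corrections share one Brownian path, which is refined by bridge sampling as needed. Define the observable $\xi_\ell$ as $\xi$ is defined, with $\Theta'_{j,\ell}$ in place of $\theta_j(Y_j)$ and $P(Y_j^\ell)$ in place of $P(Y_j)$. Then $|\xi_\ell-\xi|\le\Err_\ell$.

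\begin{lemma}\label{lem:local}
For $\ell\ge1$,
\[
|\Delta_\ell|\le C\big(\Err_\ell\one_{\{\xi\le\Err_\ell\}}+F_\ell\big),
\]
where $\|F_\ell\|_p\le C(\ell+1)^{2D}2^{-\ell}$ for every $p<\infty$.
\end{lemma}
\begin{proof}
Take $F_\ell=\Err_\ell^2+\sum_j|\frac12(Y_j^\ell+\widetilde Y_j^\ell)-Y_j^{\ell-1}|$. Its moments are bounded by \eqref{eq:anti} and Lemma~\ref{lem:inner}. On $\{\xi\le\Err_\ell\}$, use \eqref{eq:crude}.

On $\{\xi>\Err_\ell\}$, all regret terms vanish by \eqref{eq:regret}. Moreover, each $P\in\mathcal P_\tau$, where $\tau=\tau_\ell$, has the same sign at $Y_\tau^\ell$, $\widetilde Y_\tau^\ell$ and $Y_\tau^{\ell-1}$. At these three points, $\pi_\tau$ therefore agrees with one of finitely many $C^2$ functions with bounded first and second derivatives. A Taylor expansion about $\frac12(Y_\tau^\ell+\widetilde Y_\tau^\ell)$ gives $|\Delta_\ell|\le CF_\ell$.
\end{proof}

\subsection{The Unbiased Estimator}

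Fix a non-increasing sequence $\eta_\ell\in(0,\frac12]$, and put
\[
a_\ell=2^{\eta_1+\dots+\eta_\ell},\qquad\epsilon_\ell=a_\ell2^{-\ell/2}.
\]
Thus $a_\ell$ is increasing and $\epsilon_\ell$ is non-increasing. Set $p_0=1$ and
\[
p_\ell=\min\{p_{\ell-1},\tilde p_\ell\},\qquad
\tilde p_\ell=a_\ell^{-2}2^{-\ell}\times\begin{cases}2^{\alpha\ell/2}&\text{if }\xi_\ell\le2\epsilon_\ell,\\1&\text{otherwise.}\end{cases}
\]
With $\Upsilon$ uniform on $(0,1)$ and independent of everything else, define
\begin{equation}\label{eq:Zsde}
Z=\sum_{\ell\ge0}\one_{\{\Upsilon<p_\ell\}}\,\frac{\Delta_\ell}{p_\ell}.
\end{equation}
Level $\ell\ge1$, including its pilots, is simulated only when $\Upsilon<p_{\ell-1}$.

\begin{theorem}\label{thm:sde}
Let Assumption~\ref{ass:sde} hold, and read $2/(1-\alpha)$ as $\infty$ when $\alpha=1$.
\begin{enumerate}
\item[(a)] Let $2\le r<2/(1-\alpha)$ and $\kappa=1-r(1-\alpha)/2$. For any constant sequence $\eta_\ell=\eta\in(0,\kappa/(3r))$, the estimator \eqref{eq:Zsde} is unbiased for $U_0$, has finite expected cost, and satisfies $\E|Z|^r<\infty$.
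\item[(b)] There is a sequence $\eta_\ell\to0$, depending on the problem, for which these conclusions hold for all $r<2/(1-\alpha)$ simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
We first arrange that
\begin{equation}\label{eq:admissible}
\Pb(\Err_\ell>\epsilon_\ell)=O(2^{-K\ell})\ \text{ for every }K,\qquad\sum_\ell(\ell+1)^Da_\ell^{-1}<\infty.
\end{equation}
For constant $\eta$, this follows from Lemma~\ref{lem:inner}(b) and Markov's inequality. For (b), the same argument gives increasing integers $J_K\ge K^2$, $K\ge2$, such that $\Pb(\Err_\ell>2^{-\ell/2+\ell/K})\le2^{-K\ell}$ for $\ell\ge J_K$. Take $\eta_\ell=1/K$ for $J_K\le\ell<J_{K+1}$, and $\eta_\ell=1/2$ for $\ell<J_2$. On the $K$th block, $a_\ell\ge2^{\ell/K}\ge2^{\sqrt\ell}$, so \eqref{eq:admissible} holds. In this case $a_\ell=2^{o(\ell)}$.

\emph{Bias.} By Lemma~\ref{lem:inner}, $\sum_\ell\E|\Delta_\ell|<\infty$. Integrating over $\Upsilon$ first gives
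\[
\E Z=\sum_\ell\E\Delta_\ell=\lim_{\ell\to\infty}u_{0,\ell}(y_0)=U_0.
\]

\emph{Cost.} The margin condition and \eqref{eq:admissible} give
\[
\Pb(\xi_\ell\le2\epsilon_\ell)\le\rho(3\epsilon_\ell)^\alpha+\Pb(\Err_\ell>\epsilon_\ell)\le Ca_\ell2^{-\alpha\ell/2}.
\]
Hence $\E p_\ell\le Ca_\ell^{-1}2^{-\ell}$. The expected cost is at most $C+C\sum_{\ell\ge1}(\ell+1)^D2^\ell\,\E p_{\ell-1}$, which is finite by \eqref{eq:admissible}.

\emph{Moments.} Minkowski's inequality gives
\[
\|Z\|_r\le\sum_\ell\big(\E[|\Delta_\ell|^rp_\ell^{1-r}]\big)^{1/r}.
\]
We always have $p_\ell\ge a_\ell^{-2}2^{-\ell}$. Let $B_\ell$ be the event that $\Err_k>\epsilon_k$ for some $k\in[\ell/2,\ell]$. By \eqref{eq:admissible}, $\Pb(B_\ell)=O(2^{-K\ell})$ for every $K$.

Suppose that $B_\ell$ fails and $\xi\le\Err_\ell$. Then $\xi\le\epsilon_\ell$, and so $\xi_k\le\xi+\Err_k\le2\epsilon_k$ for every $k\in[\ell/2,\ell]$. For $k<\ell/2$, we have $\tilde p_k\ge a_\ell^{-2}2^{-\ell/2}$ whatever the pilots show. Since $\alpha\le1$, it follows that
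\[
p_\ell\ge a_\ell^{-2}2^{-(1-\alpha/2)\ell}.
\]
Lemma~\ref{lem:local} now yields, for $\ell\ge1$,
\begin{align*}
\E\big[|\Delta_\ell|^rp_\ell^{1-r}\big]
&\le C\epsilon_\ell^r\,\Pb(\xi\le\epsilon_\ell)\big(a_\ell^22^{(1-\alpha/2)\ell}\big)^{r-1}
+C\big(a_\ell^22^\ell\big)^{r-1}\big(\E[\Err_\ell^r\one_{B_\ell}]+\E F_\ell^r\big)\\
&\le Ca_\ell^{3r}2^{-\kappa\ell}+Ca_\ell^{2r}(\ell+1)^{2Dr}2^{-\ell}.
\end{align*}
Here the term containing $B_\ell$ is absorbed using the Cauchy--Schwarz inequality. Since $\kappa\le1$, the bound decays geometrically both when $3r\eta<\kappa$ and when $a_\ell=2^{o(\ell)}$.
\end{proof}

\begin{remark}
The Bermudan basket put in \cite[Section 5]{HS} has linear, non-commutative coefficients and one affine hinge in each payoff. Parts (i) and (ii) of Assumption~\ref{ass:sde} therefore hold, and the margin conditions assumed there give (iii) with $\alpha=1$. The choice $\eta=1/13$ yields an unbiased estimator with finite expected cost and a finite fourth moment, for any fixed number of dates at which those conditions hold. Averaging independent copies gives error $\varepsilon$ at expected cost $O(\varepsilon^{-2})$, and the Berry--Esseen theorem applies to the average.
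\end{remark}

\section{Conclusion}

Under the linear margin condition, an unbiased estimator of \eqref{eq:problem} with finite expected cost is confined to moments of order below three if its inner sample sizes ignore the samples. Adaptive randomisation recovers every moment. For bounded inputs, the remaining restriction on the tails is exactly $I(\psi)<\infty$. Moments of all orders also survive path discretisation and repeated nesting.

Our lower bounds concern algorithms that do not use the structure of the map $y\mapsto U_1(y)$, so they make no claim of optimality for a particular diffusion. The constants in Theorem~\ref{thm:sde} grow with $D$, and we have not tuned the estimators or tested them numerically. We leave open the sharp thresholds when $X$ has only finitely many moments, and the sharp tail condition for more than two dates.

\appendix
\section{General Information Bound}\label{app}

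\begin{proof}[Proof of Lemma~\ref{lem:info}]
If index $m$ has produced $k^+$ positive and $k^-$ negative signs, put $\lambda_m(x)=(1+x)^{k^+}(1-x)^{k^-}$. A valid algorithm stops almost surely under every $f\in\mathcal C_\alpha$. The likelihood ratio of its final record under $f$, relative to $f_*$, is therefore the finite product
\[
\prod_m\frac{\int\lambda_mf}{\int\lambda_mf_*}.
\]

\emph{Step 1: choice of $f_0$.} Give $\mathcal C_\alpha$ the $L^\infty$ metric on $\phi=f/f_*$. It is an open subset of a closed affine subspace of $L^\infty$, and hence a Baire space. The likelihood ratio is continuous in $\phi$, so $f\mapsto\E_f|Z|^r$ is lower semicontinuous by Fatou's lemma. The closed sets $\{f:\E_f|Z|^r\le K\}$, $K\in\mathbb N$, cover $\mathcal C_\alpha$, so one of them has an interior point $f_0$. Below, expectations without a subscript are taken under $f_0$.

\emph{Step 2: the perturbation.} Let $h(x)=-(35x^4-30x^2+3)/8$ on $[-1,1]$ and $h=0$ elsewhere. This is the negative of a Legendre polynomial. It satisfies $|h|\le1$, is orthogonal to all polynomials of degree at most three, and has $\int x^+h(x)\,dx=1/48$. For $\delta=2^{-\ell/2}$, set $\nu(x)=\delta^{\alpha-1}h(x/\delta)$. Then
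\[
|\nu|\le\frac2\alpha f_*\le\frac4\alpha f_0,\qquad\int|\nu|\le2\delta^\alpha,\qquad\int x^+\nu(x)\,dx=\frac{\delta^{1+\alpha}}{48}.
\]
For small $s$, the densities $f_s=f_0+s\nu$ belong to $\mathcal C_\alpha$ and satisfy $\E_{f_s}|Z|^r\le K$. Define
\[
\gamma_m=\frac{\int\lambda_m\nu}{\int\lambda_mf_0},\qquad M_\ell=\sum_m\gamma_m,\qquad Q_\ell=\E\sum_m|\gamma_m|.
\]
Note that $|\gamma_m|\le4/\alpha$, and that $\gamma_m=0$ for unused indices. Clearly $\E|M_\ell|\le Q_\ell$.

Let $\gamma_m(t)$ be the same ratio after $t$ steps, frozen once the algorithm stops. It is the posterior mean of $(\nu/f_0)(\theta_m)$. Each step changes only one of these ratios, by an increment with conditional mean zero. Hence $M(t)=\sum_m\gamma_m(t)$ and $M(t)^2-\sum_m\gamma_m(t)^2$ are martingales started at zero. Since $\sum_m\gamma_m(t)^2\le CN$ and $\E N<\infty$, the martingale $M(t)$ converges in $L^2$. Thus
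\begin{equation}\label{eq:score}
\E M_\ell=0,\qquad\E M_\ell^2=\E\sum_m\gamma_m^2\le CQ_\ell.
\end{equation}

\emph{Step 3: differentiation.} The likelihood ratio of $f_s$ relative to $f_0$ is $\Lambda_s=\prod_m(1+s\gamma_m)$, and $\E\Lambda_s=1$. We use $2-2\sqrt x\le-\log x$, and $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$. With \eqref{eq:score}, these give, for small $s$,
\[
\E\big(\sqrt{\Lambda_s}-1\big)^2=2-2\,\E\sqrt{\Lambda_s}\le-\E\log\Lambda_s\le Cs^2.
\]
So $(\sqrt{\Lambda_s}-1)/s$ is bounded in $L^2$. As $s\to0$ it tends to $M_\ell/2$ almost surely, and therefore weakly in $L^2$. Also, for any $A>0$,
\[
\E\big[Z^2(\sqrt{\Lambda_s}-1)^2\big]\le CA^2s^2+\E_{f_s}[Z^2;|Z|>A]+\E[Z^2;|Z|>A]\le CA^2s^2+2KA^{2-r}.
\]
Hence $Z\sqrt{\Lambda_s}\to Z$ in $L^2$. Unbiasedness now gives
\[
\frac{\delta^{1+\alpha}}{48}=\frac{\E_{f_s}Z-\E Z}{s}=\E\left[\frac{\sqrt{\Lambda_s}-1}{s}\cdot Z\big(\sqrt{\Lambda_s}+1\big)\right]\longrightarrow\E[M_\ell Z].
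\]

\emph{Step 4: information from one index.} Consider an index with $k\ge1$ signs whose sum is $S$, and drop the subscript $m$. We show that
\begin{equation}\label{eq:gamma}
|\gamma|\le C\min\{1,(\delta^2k)^2\}.
\end{equation}
Put $R=1/(4\sqrt k)$. If $\delta>R/2$, the bound follows from $|\gamma|\le4/\alpha$, so assume that $\delta\le R/2$. For complex $|z|\le\frac12$ we have $|\log\lambda(z)-Sz|\le k|z|^2$. Thus $|\lambda|\le e^{|S|R+1/16}$ on the disc $|z|\le R$. By Cauchy's estimates, $\lambda$ differs from its cubic Taylor polynomial on $[-\delta,\delta]$ by at most $Ce^{|S|R}(\delta/R)^4$. Since $\nu$ annihilates cubics,
\begin{equation}\label{eq:numerator}
\Big|\int\lambda\nu\Big|\le C\delta^\alpha(\delta^2k)^2e^{|S|R}.
\end{equation}
On whichever of $[R,2R]$ and $[-2R,-R]$ satisfies $Sx\ge0$, we have $\lambda\ge e^{|S|R-1/4}$. Hence $\int\lambda f_0\ge cR^\alpha e^{|S|R}$, and \eqref{eq:gamma} follows.

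Now suppose that the algorithm is non-adaptive. Condition on the history just before the index is first used, which determines $k$. Each pattern of $k$ signs has probability $2^{-k}\int\lambda f_0$, so the conditional mean of $|\gamma|$ is
\[
2^{-k}\sum_{\text{patterns}}\Big|\int\lambda\nu\Big|.
\]
Since $\sum_{\text{patterns}}\lambda=2^k$, this is at most $\int|\nu|\le2\delta^\alpha$. When $\delta\le R/2$, we can instead use \eqref{eq:numerator} and
\[
2^{-k}\sum_{\text{patterns}}e^{|S|R}\le2(\cosh R)^k\le2e^{1/32}.
\]
In both cases the conditional mean is at most
\begin{equation}\label{eq:gammaNA}
C\delta^\alpha\min\{1,(\delta^2k)^2\}.
\end{equation}

\emph{Step 5: summation.} For every integer $k\ge0$,
\[
\sum_{\ell\ge0}2^\ell\min\{1,(2^{-\ell}k)^2\}\le4k.
\]
Since $\sum_mk_m=N$, the bound \eqref{eq:gamma} gives $\sum_\ell2^\ell Q_\ell\le C\,\E N<\infty$. For a non-adaptive algorithm, \eqref{eq:gammaNA} gives $\sum_\ell2^{(1+\alpha/2)\ell}Q_\ell\le C\,\E N<\infty$.
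\end{proof}

\end{document}
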